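# Active Online Learning with Hidden Domains for Arbitrary Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with a small label budget faces a stream that interleaves several hidden domains. For realizable linear regression, Chen, Luo, Ma and Zhang showed that it can match an oracle that is told the domain of every input. We prove that this is possible for *every* hypothesis class and for *adversarial* labels, when each domain is an unknown distribution. Suppose domain $u$ supplies $T_u$ inputs and the class has pseudo-dimension $d_u$ on its support. With $B$ labels, our algorithm has square-loss regret $\tilde O\big((\sum_u\sqrt{d_uT_u})^2/B+\sum_u d_u\big)$. It also attains the oracle rate for agnostic classification. Both guarantees are minimax optimal up to logarithmic factors, for every budget and every profile of durations and dimensions. No eluder dimension or global covering number appears. The main tool is an online procedure that sorts the stream by difficulty without using labels.

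## 1 Introduction

Deployed predictors receive data from sources that appear, disappear and return. The sources differ in how long they last and in how hard they are to learn. When labels are scarce, a brief and complex source should be labeled at a high rate, and a long and simple one at a low rate. The learner, however, is rarely told which source produced an input.

Chen et al. (2021) formalized this problem and solved it for realizable linear regression. If domain $u$ contributes $T_u$ inputs from a $d_u$-dimensional subspace, their algorithm QuFUR has regret $\tilde O((\sum_u\sqrt{d_uT_u})^2/B)$ over a wide range of budgets $B$. This is as good as knowing the domains.

It remained unclear whether the phenomenon extends beyond linear and kernel models. Their bound for a general class replaces $d_u$ by the product of the domain's eluder dimension and the metric entropy $\log\mathcal N$ of the *whole* class. The eluder dimension is infinite for thresholds, and exponential in the input dimension for a single ReLU (Li et al., 2022). Even when it is small, the bound is at least $T\log\mathcal N/B$, which uniform querying over a cover already achieves.

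We show that the phenomenon requires neither linear structure nor realizability. We model each domain as an unknown distribution, as in covariate shift, and allow any fixed interleaving of any number of domains. Let $d_u$ be the pseudo-dimension of the class on the support of domain $u$; for classifiers this is the VC dimension. Our algorithm knows only the class, the horizon $T$ and the budget. Against adversarial labels, its expected regret is

$$
\tilde O\Big(\frac{(\sum_u\sqrt{d_uT_u})^2}{B}+\sum_u d_u\Big)
\quad\text{and}\quad
\tilde O\Big(\frac{(\sum_u d_u^{1/3}T_u^{2/3})^{3/2}}{\sqrt B}+\sum_u\sqrt{d_uT_u}\Big)
$$

for square loss and absolute loss, respectively (Theorem 2). More precisely, it matches the best division of the budget among the domains. This is optimal even for learners that know the domains (Theorem 3). Throughout, $\tilde O$ hides a fixed power of $\log T$ and nothing else.

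Querying by uncertainty does not give this result. For a general class, the hypotheses that fit the past may disagree on every new input, and adversarial labels need not reveal which inputs are hard. We instead sort the *unlabeled* stream into tiers (Theorem 1). In a tier of price $\beta$, the class is approximated by finite sets of experts whose description costs about $\beta$ per round.

The difficulty is to show that few inputs end up in expensive tiers. We prove that a tier can reject almost all of its inputs only if they arrive in one of very few orders. Long subsequences of an i.i.d. sample do not arrive in such orders. The quantity $\sqrt{d_uT_u}$ then arises for the same reason that the longest increasing subsequence of a random permutation has square-root length.

Our results concern labels and regret. The algorithm is not computationally efficient, and its logarithmic factors are large.

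## 2 Related works

**Active online learning.** Cesa-Bianchi et al. (2005) analyze uniform querying with expert advice. Hanneke and Yang (2021) trade mistakes against queries on a single i.i.d. source. Sekhari et al. (2023) treat general well-specified classes through the eluder dimension or the disagreement coefficient. The closest work is Chen et al. (2021), from which we take the problem and the oracle benchmark. They allow arbitrary inputs within a domain, whereas we assume independent ones. Section 4.2 explains why this assumption cannot simply be dropped.

**Region-based active learning.** In the batch setting, Sabato and Munos (2014) allocate labels over given strata, and Cortes et al. (2020) learn regions with separate predictors. Our domains may overlap and need not belong to any prescribed family of regions.

**Stochastic inputs with adversarial labels.** Lazaric and Munos (2009) build finite covers from past inputs. Wu, Grama and Szpankowski (2023) allow $m$ unknown distributions, which may even be selected adaptively. With all labels and VC dimension $d$, they obtain regret $\tilde O(\sqrt{mdT})$ for absolute loss and $\tilde O(md)$ for mixable losses. Their algorithm tracks the largest disagreement between a hypothesis and its representative, and our potential extends this statistic. Blanchard (2025) organizes covers along a tree of time intervals, as we do. Step 1 of Lemma 4 is related to the surprise lemma of Block et al. (2024). These works do not have a label budget.

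**Abstention.** Goldwasser et al. (2020) reject test points using unions of disagreement sets, a device we use in the analysis. Zhang and Chaudhuri (2014) choose abstentions by a linear program related to our potential. In the injection model of Goel et al. (2023), Blanchard et al. (2026) combine permutation-symmetric potentials with exchangeability, assuming realizable labels. Montasser (2026) handles agnostic labels under a bracketing condition. Our rejection rule sees no labels and applies to every class.

## 3 Setup and Preliminaries

### 3.1 Setup

**Hidden domains.** Let $\mathcal F\subseteq[0,1]^{\mathcal X}$ be nonempty. We take $\mathcal X$ countable to avoid measurability questions; no bound depends on its size. Before play, the rounds $[T]$ are partitioned into sets $I_1,\dots,I_m$ of sizes $T_1,\dots,T_m$. Write $u(t)$ for the domain of round $t$. The inputs $x_t\sim P_{u(t)}$ are independent.

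Let $\mathcal X_u$ be the support of $P_u$. Let the integer $d_u\ge1$ bound the pseudo-dimension of $\mathcal F$ on $\mathcal X_u$, that is, the VC dimension of the maps $(x,r)\mapsto\mathbb 1[f(x)\ge r]$ on $\mathcal X_u\times\mathbb R$. The learner knows none of $m,I_u,P_u,d_u$.

We may assume $d_u\le T_u$. Otherwise, condition on that domain's inputs and regard them as $T_u$ point masses of dimension one. This leaves the benchmark (2) below unchanged.

**Protocol.** In round $t$:

1. The learner sees $x_t$ and predicts $\hat y_t\in[0,1]$.
2. The adversary fixes $y_t\in[0,1]$.
3. The learner may query $y_t$. It may do so at most $B\ge1$ times in total.

The adversary may know all inputs and all of the learner's randomness, except the query coins of rounds $t,t+1,\dots$. For $p\in\{1,2\}$ the regret is

$$
R=\sum_{t=1}^T|\hat y_t-y_t|^p-\inf_{f\in\mathcal F}\sum_{t=1}^T|f(x_t)-y_t|^p .
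$$

With binary labels, $p=1$ is the expected 0–1 loss of predicting $1$ with probability $\hat y_t$.

**Miscellaneous notations.** We assume that $T$ exceeds an absolute constant. Put $\ell=\lceil\log_2T\rceil$, $\bar d=\sum_ud_u$ and $\kappa_u=3d_u\ln T$. Let $\bar{\mathcal F}=\{\lfloor Tf\rfloor/T:f\in\mathcal F\}$. Replacing $\mathcal F$ by $\bar{\mathcal F}$ changes $R$ by at most $2$. A *pattern* is the restriction of a function to a list of points. Sauer's lemma, applied to the pairs $(x,j/T)$, shows that

$$
\bar{\mathcal F}\text{ has at most }(2T^2+1)^{d_u}\le e^{\kappa_u}\text{ patterns on any }2T\text{ points of }\mathcal X_u. \tag{1}
$$

A *node* $v=(G_v,H_v)$ of height $i\in\{0,\dots,\ell-1\}$ is a pair of adjacent dyadic intervals of rounds,

$$
G_v=\big(2j2^i,(2j+1)2^i\big],\qquad H_v=\big((2j+1)2^i,(2j+2)2^i\big]\cap[T]\neq\emptyset .
$$

There are fewer than $T$ nodes, and nodes of equal height occupy disjoint rounds. For each $t$, at most $\ell$ nodes have $t\in H_v$, and their intervals $G_v$ partition $[t-1]$.

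### 3.2 Baselines

**Oracle baseline.** The usual excess loss from $b$ labels in dimension $d$ is $\min\{1,d/b\}^{p/2}$ per round. An oracle that knows the domains can learn them separately and divide its budget optimally. This gives the benchmark

$$
V_p(B)=\min\Big\{\sum_uT_u\min\{1,d_u/b_u\}^{p/2}\;:\;0\le b_u\le T_u,\ \sum_ub_u\le B\Big\}. \tag{2}
$$

Taking $b_u$ proportional to $\sqrt{d_uT_u}$ or to $d_u^{1/3}T_u^{2/3}$, capped at $T_u$, gives

$$
V_2(B)\le\frac{(\sum_u\sqrt{d_uT_u})^2}{B}+\bar d,\qquad
V_1(B)\le\frac{(\sum_ud_u^{1/3}T_u^{2/3})^{3/2}}{\sqrt B}+\sum_u\sqrt{d_uT_u}. \tag{3}
$$

By Hölder's inequality, both bounds are tight up to constants when $B\ge\bar d$.

**Uniform querying.** This corresponds to $b_u=BT_u/T$ and can be polynomially worse. Take one domain of dimension $T^{1/3}$ and duration $T^{2/3}$, fill the other rounds with a one-dimensional domain, and let $B=T^{2/3}$. The uniform allocation has value at least $T^{2/3}$, while $V_2(B)=O(T^{1/3})$.

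## 4 Active online learning for general classes: algorithms, analysis, and matching lower bounds

Section 4.1 sorts the unlabeled stream. Section 4.2 spends a fixed budget on the sorted stream, and Section 4.3 shows that the result is optimal.

### 4.1 Main algorithm: a cascade of sieves

A *sieve* with price $\beta\in(0,1]$ can test an input, and can store at most one input per round. Each node builds a finite set of experts from the points stored in $G_v$. During $H_v$, it accepts inputs as long as these experts continue to approximate the class. All ties are broken by fixed rules.

> **Algorithm 1: Sieve($\beta$)**
>
> **When $G_v$ ends:**
> 1. Let $W_v$ be the rounds of $G_v$ in which a point was stored. Choose $C_v\subseteq W_v$ minimizing $\ln\Pi(C)+\beta|W_v\setminus C|$, where $\Pi(C)$ counts the patterns of $\bar{\mathcal F}$ on the points stored in rounds $C$.
> 2. Let $\mathcal E_v\subseteq\bar{\mathcal F}$ contain one function for each pattern on $C_v$. Write $\pi_vf$ for the representative of $f$.
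> 3. Start two empty multisets $U_v,L_v$. For a finitely supported distribution $\mu$ on $\bar{\mathcal F}$, define
> $$e_v(\mu,x)=\Pr_{f\sim\mu}[f(x)\ne\pi_vf(x)],$$
> $$\Psi_v(U,L)=\max_\mu\Big[\sum_{x\in U}e_v(\mu,x)+\sum_{x\in L}\min\{\beta,e_v(\mu,x)\}\Big].$$
>
> **Test $x$ in round $t$:** A node with $t\in H_v$ *accepts* $x$ if $\Psi_v(U_v+x,L_v)\le\Psi_v(U_v,L_v)+\beta$, and otherwise *rejects* it. The sieve accepts $x$ if some such node does. Testing changes no state.
>
> **Store $x$ in round $t$:** Record $(t,x)$. Each node with $t\in H_v$ adds $x$ to $U_v$ if it accepts $x$, and to $L_v$ otherwise.

The maximum is attained, since the vector $(e_v(\mu,x))_{x\in U+L}$ ranges over a polytope. The potential measures worst-case approximation error, with the contribution of each rejected point capped at $\beta$.

We run many sieves at slowly increasing prices. Each stores only its own random share of the stream, which preserves the independence needed in the analysis.

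> **Algorithm 2: Cascade**
>
> Set $A=32\ell^2$, $K=\lceil A\ln T\rceil+1$ and $\beta_k=e^{-(K-k)/A}$. Sieve $k\in[K]$ has price $\beta_k$. In round $t$:
> 1. Let the *tier* $k_t$ be the first sieve that accepts $x_t$, and let $v_t$ be an accepting node of that sieve. If no sieve accepts, set $k_t=K+1$.
> 2. Draw an independent uniform *color* $c_t\in[K]$. If $c_t\le k_t$, store $x_t$ in sieve $c_t$.

Write $\mathcal E_{k,v}$ and $\pi_{k,v}$ for the objects of sieve $k$. Define

$$
N_k=|\{t:k_t\ge k\}|,\qquad \Sigma(\beta)=\sum_u\min\big\{T_u,\sqrt{d_uT_u/\beta}\big\}.
$$

**Theorem 1.** *With probability at least $1-1/T$, the following hold for every $k\in[K]$:*

1. *Few rounds reach sieve $k$: $N_k=\tilde O(\Sigma(\beta_k))$.*
2. *Its expert sets are small: $\sum_v\ln|\mathcal E_{k,v}|\le\ell\beta_kN_k$.*
3. *They approximate the whole class: for every $f\in\bar{\mathcal F}$,*
$$|\{t:k_t=k,\ f(x_t)\ne\pi_{k,v_t}f(x_t)\}|=\tilde O(\beta_kN_k+\bar d).$$

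The proof is in Appendix A.1. We make two remarks.

**Why rejections are rare.** A rejected point is *heavy*: it has $e_v(\mu,x)\ge\beta$ under the maximizer $\mu$ computed just after it is stored. For any $\mu$, only $h=\tilde O(d_u/\beta)$ points are heavy in the part of domain $u$ that $G_v$ represents well. The maximizer depends only on two multisets. Given the accepted rounds, we can therefore reconstruct the order of $r$ rejected points backwards, with $h$ choices per step. The expected number of such subsequences is at most $\binom{T_u}{r}h^r/r!$, which is negligible for $r\gg\sqrt{hT_u}$.

**The domains are not recovered.** They need not even be identifiable. Since the algorithm never refers to them, the theorem applies to every valid decomposition of the stream.

### 4.2 Learning with a fixed label budget

We aggregate experts by the Prod rule (Cesa-Bianchi et al., 2007; Gaillard et al., 2014). It keeps a probability vector $w$ and predicts $\hat y_t=\sum_ew(e)e_t$, where $e_t$ is the prediction of expert $e$. Let $g_t$ be a subgradient of the loss at $\hat y_t$. If $y_t$ is queried, Prod multiplies $w(e)$ by $1+\eta g_t(\hat y_t-e_t)$.

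For square loss we also use *correction experts*, following Ben-David et al. (2009) and Wu, Heidari, Grama and Szpankowski (2022). Fix a rule $\Phi$ that maps a labeled sequence to a member of $\bar{\mathcal F}$, consistent with the sequence whenever possible. A correction expert is a string $\xi\in(\{*\}\cup\{0,1/T,\dots,1\})^T$. It outputs $o_t=\xi_t$ if $\xi_t\ne*$, and $o_t=\Phi((x_s,o_s)_{s<t})(x_t)$ otherwise. These outputs require no true labels. Under the prior, each $\xi_t$ is independently $*$ with probability $1-1/T$, and otherwise a uniform grid value.

> **Algorithm 3: Fixed-Budget Cascade**
>
> Set $b=\lfloor B/((K+1)(\ell+2))\rfloor$. If $b=0$, always predict $0$. Otherwise run Algorithm 2. If $t$ is the $i$-th round of its tier $k$, its *phase* is $j=\max\{0,\lceil\log_2(i/b)\rceil\}$.
> 1. If $p=2$ and $j=0$, predict with one shared copy of Prod over the correction experts, with $\eta=1/8$.
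> 2. Otherwise, if $k=K+1$, predict $0$.
> 3. Otherwise, predict with a copy of Prod indexed by $(k,v_t,j)$, with a uniform prior on $\mathcal E_{k,v_t}$. Use $\eta=1/8$ if $p=2$, and $\eta=\min\{1/8,\sqrt{2^j\beta_k}\}$ if $p=1$.
> 4. If budget remains, query with probability $2^{-j}$. On a query, update the copy that predicted.

**Theorem 2.** *For every class $\mathcal F$, every collection of hidden domains, every label adversary, every $B\ge1$ and $p\in\{1,2\}$, Algorithm 3 satisfies:*

1. *It makes at most $B$ queries.*
2. *Its expected regret is $\mathbb E[R]=\tilde O(V_p(B))$.*

The proof is in Appendix A.2. Together with (3), it gives the bounds in the introduction.

**Examples.** On a domain contained in an $r_u$-dimensional subspace, halfspaces have $d_u\le r_u+1$. Fixed-depth ReLU networks with first-layer width $w$ and $W$ further parameters have $d_u=O((r_uw+W)\log(r_uw+W))$ by Bartlett et al. (2019). The learner benefits from these subspaces without knowing them, and the ambient dimension does not enter.

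**Outliers and full supervision.** Each fixed input inserted into the stream is a domain with $d_u=T_u=1$, and adds one to $V_p$. Taking $B=T$ gives classification regret $\tilde O(\sum_u\sqrt{d_uT_u})$. For fixed schedules, this refines the $\tilde O(\sqrt{mdT})$ bound of Wu, Grama and Szpankowski (2023). With one source and $\sqrt T$ outliers, it gives $\tilde O(\sqrt{dT})$ in place of $\tilde O(\sqrt d\,T^{3/4})$.

**Independence cannot be dropped.** Let the inputs follow a binary search with random answers, and let $\mathcal F$ be the thresholds. This is a single sequence of dimension one. Every learner has expected regret $\Omega(T)$ on it, even with all labels.

### 4.3 Lower bound

The next theorem extends the lower bound of Chen et al. (2021) to all budgets, both losses and i.i.d. domains. Its proof is in Appendix B.

**Theorem 3.** *Let $1\le d_u\le T_u$ be integers, let $B\ge1$, and let $p\in\{1,2\}$. Let $\mathcal X$ be a disjoint union of sets $\mathcal X_u$ of sizes $d_u$, let $P_u$ be uniform on $\mathcal X_u$, and let $\mathcal F=[0,1]^{\mathcal X}$. For every learner with budget $B$, even one that knows the domains, some distribution of binary labels given inputs forces $\mathbb E[R]\ge V_p(B)/512$. For $p=1$ this also holds with $\mathcal F=\{0,1\}^{\mathcal X}$.*

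Thus, over problems with a given profile $(d_u,T_u)_{u\le m}$, the minimax regret is $\tilde\Theta(V_p(B))$, whether or not the domains are revealed.

## 5 Extension to batch active learning

The batch guarantee of Chen et al. (2021) also extends to arbitrary classes and label distributions. The proof is in Appendix C.

**Theorem 4.** *Let $(x_t,y_t)_{t\le T}$ be i.i.d. with input marginal $\sum_u\lambda_uP_u$. Using at most $B$ labels, and knowing nothing about the mixture, one can output a predictor whose expected excess risk over $\mathcal F$ is*

$$
\tilde O\Big(\frac{(\sum_u\sqrt{\lambda_ud_u})^2}{B}+\frac{\bar d}{T}\Big)\ \text{ for }p=2,\qquad
\tilde O\Big(\frac{(\sum_u\lambda_u^{2/3}d_u^{1/3})^{3/2}}{\sqrt B}+\sum_u\sqrt{\frac{\lambda_ud_u}{T}}\Big)\ \text{ for }p=1.
$$

## 6 Conclusion

When domains are distributions, an active learner can match the domain-aware oracle rate up to logarithmic factors, for any hypothesis class and any labels. The unlabeled inputs alone determine where to spend the budget. It remains open whether this can be done with an efficient optimization oracle, with adaptively scheduled domains, or at the optimal rates for nonparametric classes.

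## References

- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- M. Blanchard. Agnostic smoothed online learning without knowledge of the base measure. arXiv:2410.05124, 2025.
- M. Blanchard, E. Edelman, S. Goel, S. Narayanan, J. Yu. Tight mistake–abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.
- A. Block, A. Rakhlin, A. Shetty. On the performance of empirical risk minimization with smoothed data. *COLT*, 2024.
- N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
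- Y. Chen, H. Luo, T. Ma, C. Zhang. Active online learning with hidden shifting domains. *AISTATS*, 2021. arXiv:2006.14481.
- C. Cortes, G. DeSalvo, C. Gentile, M. Mohri, N. Zhang. Adaptive region-based active learning. arXiv:2002.07348, 2020.
- P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. *COLT*, 2014.
- S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.
- S. Goldwasser, A. Kalai, Y. Kalai, O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.
- J. Hammersley. A few seedlings of research. *Sixth Berkeley Symposium*, 1972.
- S. Hanneke, L. Yang. Toward a general theory of online selective sampling: trading off mistakes and queries. *AISTATS*, 2021.
- A. Lazaric, R. Munos. Hybrid stochastic-adversarial on-line learning. *COLT*, 2009.
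- G. Li, P. Kamath, D. Foster, N. Srebro. Understanding the eluder dimension. *NeurIPS*, 2022.
- O. Montasser. Agnostic online learning with reliable abstention. arXiv:2611.37947, 2026.
- S. Sabato, R. Munos. Active regression by stratification. arXiv:1410.5920, 2014.
- R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*, 1993.
- A. Sekhari, K. Sridharan, W. Sun, R. Wu. Selective sampling and imitation learning via online regression. arXiv:2307.04998, 2023.
- C. Wu, A. Grama, W. Szpankowski. Online learning in dynamically changing environments. arXiv:2302.00103, 2023.
- C. Wu, M. Heidari, A. Grama, W. Szpankowski. Expected worst case regret via stochastic sequential covering. arXiv:2209.04417, 2022.
- C. Zhang, K. Chaudhuri. Beyond disagreement-based agnostic active learning. arXiv:1407.2657, 2014.

## A Proofs for upper bounds

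### A.1 Proof of Theorem 1

We begin with two standard concentration bounds.

**Lemma 1.** *Let $X$ be a finite sum of adapted indicators, and $\bar X$ the sum of their conditional means. Each of the inequalities $X\le2\bar X+\ln(1/\delta)$ and $\bar X\le2X+2\ln(1/\delta)$ holds with probability at least $1-\delta$.*

*Proof.* By iterated conditioning, $e^{X-(e-1)\bar X}$ and $e^{(1-1/e)\bar X-X}$ have expectation at most one. Apply Markov's inequality. ∎

**Lemma 2.** *Let $z_1,\dots,z_n$ be independent. Let $\mathcal U$ be a family of sets with at most $e^\kappa$ traces on any $2n$ of their possible values. Put $X(E)=\sum_i\mathbb 1[z_i\in E]$ and $\Delta=2\kappa+2\ln(1/\delta)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $E\in\mathcal U$:*

$$
\mathbb EX(E)\le3X(E)+\Delta,\qquad X(E)\le3\,\mathbb EX(E)+\Delta .
$$

*Proof.* Let $X'$ count an independent copy $z'$. Condition on the unordered pairs $\{z_i,z_i'\}$. For a fixed trace, pair $i$ contributes an independent factor to $e^{(X'(E)-3X(E))/2}$. Its mean is $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2$, all at most one. Hence $\mathbb E\sup_Ee^{(X'(E)-3X(E))/2}\le e^\kappa$. By Jensen's inequality, either count may be replaced by its mean. Apply Markov's inequality. ∎

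The next lemma collects the deterministic properties of a node. Call $x$ *$\mu$-heavy* if $e_v(\mu,x)\ge\beta$.

**Lemma 3.** *In every run of Sieve($\beta$), each node $v$ satisfies:*

- *(a) $\ln|\mathcal E_v|\le\beta|W_v|$.*
- *(b) $|(W_v\setminus C_v)\cap I_u|\le\kappa_u/\beta$ for every $u$.*
- *(c) Each $f\in\bar{\mathcal F}$ differs from $\pi_vf$ on at most $\beta(|U_v|+|L_v|)$ points of $U_v$, counted with multiplicity.*
- *(d) If $v$ rejects $x$ in state $(U,L)$, then $x$ is $\mu$-heavy for every maximizer $\mu$ in $\Psi_v(U,L+x)$.*

*Proof.* For (a), compare $C_v$ with the empty set. For (b), adding all of $W_v\cap I_u$ to $C_v$ raises $\ln\Pi$ by at most $\kappa_u$, by (1). By optimality, it cannot lower the penalty by more. For (c), each stored point raises $\Psi_v$ by at most $\beta$, whether accepted or rejected. Now take $\mu$ to be the point mass at $f$.

For (d), let $F_1$ and $F_2$ be the objectives defining $\Psi_v(U+x,L)$ and $\Psi_v(U,L+x)$. Suppose $\mu$ maximizes $F_2$ and $e_v(\mu,x)<\beta$. For any $\mu'$ and small $\epsilon>0$, the objectives agree at $\mu_\epsilon=(1-\epsilon)\mu+\epsilon\mu'$. Thus $F_1(\mu_\epsilon)\le F_1(\mu)$, and concavity gives $F_1(\mu')\le F_1(\mu)$. It follows that

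$$
\Psi_v(U+x,L)=\Psi_v(U,L+x)\le\Psi_v(U,L)+\beta,
$$

so $x$ would have been accepted. ∎

The key lemma says that a sieve makes progress on any thinning of the stream, including one that changes with time. The symbol $\bot$ means that nothing is stored.

**Lemma 4.** *Let $z_t\in\mathcal X\cup\{\bot\}$ be independent, with $\nu_t(x):=\Pr[z_t=x]\le P_{u(t)}(x)$ for all $x\in\mathcal X$. Test and then store every $z_t\neq\bot$ in Sieve($\beta$). Let $n$ be the number of stored points and $a$ the number that the sieve accepts. With probability $1-O(T^{-2})$,*

$$
n\le8\ell^2a+O(\ell^{5/2})\,\Sigma(\beta).
$$

*Proof.* Call $u$ *long* if $T_u>d_u/\beta$. The other domains contribute at most $\Sigma(\beta)$ to $n$. Note also that $m\le\Sigma(\beta)$. For a set $J$ of rounds, write $\nu_{u,J}=\sum_{t\in J\cap I_u}\nu_t$. For long $u$, define the deterministic region

$$
\Gamma_{u,v}=\Big\{x:\ \nu_{u,G_v}(x)\ge\frac{\nu_{u,[T]}(x)}{2\ell}>0\Big\}.
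$$

For the other domains let $\Gamma_{u,v}=\emptyset$. Say that $v$ *covers* round $t$ if $t\in H_v$ and $z_t\in\Gamma_{u(t),v}$.

*Step 1: many rounds are covered.* Fix a long $u$ and an $x$ with $\nu_{u,[T]}(x)>0$. The rounds $t\in I_u$ with $\nu_{u,[t-1]}(x)<\nu_{u,[T]}(x)/2$ form an initial segment of $I_u$. Their masses $\nu_t(x)$ sum to at most $\nu_{u,[T]}(x)/2+P_u(x)$. For every later $t\in I_u$, one of the at most $\ell$ intervals $G_v$ partitioning $[t-1]$ has $x\in\Gamma_{u,v}$.

Let $n'$ count the stored points of long domains, and let $g$ count the covered rounds. Summing over $x$ and $u$ gives $\mathbb Eg\ge\mathbb En'/2-m$. Both counts are sums of independent indicators. By Lemma 1, with probability $1-O(T^{-2})$,

$$
n\le8g+O(\Sigma(\beta)+\ell). \tag{4}
$$

Put $\gamma_{u,v}=P_u(\Gamma_{u,v})$ and $\tau_{u,v}=|H_v\cap I_u|$. At each height the intervals $G_v$ are disjoint, so a point belongs to at most $2\ell$ of the regions $\Gamma_{u,v}$. Hence

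$$
\sum_v\gamma_{u,v}\le2\ell^2,\qquad\sum_v\tau_{u,v}\le\ell T_u. \tag{5}
$$

*Step 2: few covered points are heavy.* Let $h_u=204\ell\kappa_u/\beta$. Call $v$ *regular* if, for every $u$ and every $\mu$, at most $h_u$ rounds of $I_u$ covered by $v$ have a $\mu$-heavy point. We show that all nodes are regular with probability at least $1-2T^{-2}$.

Fix $u$ and $v$, and put $w=\kappa_u/\beta$ and $s=\lceil1/\beta\rceil$. Let $\mathcal U$ consist of all unions of $s$ sets $\{x:f(x)\ne f'(x)\}$ with $f,f'\in\bar{\mathcal F}$. By (1), it has at most $e^{2s\kappa_u}\le e^{4w}$ traces on any $2T$ points of $\mathcal X_u\cup\{\bot\}$. Apply Lemma 2 with $\delta=T^{-4}$, so that $\Delta\le12w$. Except with probability $2T^{-4}$, every $E\in\mathcal U$ satisfies

$$
\begin{aligned}
\nu_{u,G_v}(E)&\le3\,|\{t\in G_v\cap I_u:z_t\in E\}|+12w,\\
|\{t\in H_v\cap I_u:z_t\in E\cap\Gamma_{u,v}\}|&\le3\,\nu_{u,H_v}(E\cap\Gamma_{u,v})+12w.
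\end{aligned} \tag{6}
$$

Given $\mu$, draw $f_1,\dots,f_s$ independently from it and let $E=\bigcup_i\{f_i\ne\pi_vf_i\}$. Each heavy point lies in $E$ with probability at least $1-1/e$. So some such $E$ contains the points of at least half of the heavy rounds of $I_u$ covered by $v$.

This $E$ contains no point stored in rounds $C_v$. Lemma 3(b) and the first line of (6) give $\nu_{u,G_v}(E)\le15w$. By the definition of $\Gamma_{u,v}$, we get $\nu_{u,H_v}(E\cap\Gamma_{u,v})\le30\ell w$. The second line of (6) now bounds the number of heavy covered rounds by $2(90\ell+12)w\le h_u$. A union bound over the at most $T^2$ pairs $(u,v)$ proves the claim.

*Step 3: rejected points have few possible orders.* This step combines backward analysis (Seidel, 1993) with the first-moment bound for increasing subsequences (Hammersley, 1972). Let $a_v$ count the rounds that $v$ accepts, and let $r_v$ count the rounds that $v$ covers and rejects. We claim that

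$$
\mathbb E\big[\mathbb 1[v\text{ regular}]\,e^{r_v}T^{-a_v}\big]\le\exp\Big(\frac{|H_v|}T+2\sum_u\sqrt{e\,h_u\gamma_{u,v}\tau_{u,v}}\Big). \tag{7}
$$

Fix disjoint sets $J_+,J_-\subseteq H_v$, and put $j_u=|J_-\cap I_u|$. Condition on all $z_t$ with $t\notin J_-$. This fixes $\pi_v$. Call a tuple $\zeta\in\prod_{t\in J_-}\Gamma_{u(t),v}$ *valid* if:

- (i) when $z_{J_-}=\zeta$, node $v$ accepts exactly the rounds in $J_+$;
- (ii) for all $u$ and $\mu$, at most $h_u$ indices $t\in J_-\cap I_u$ have $\mu$-heavy $\zeta_t$.

Let $\mathfrak S$ be the group of permutations of $J_-$ that preserve domains, so $|\mathfrak S|=\prod_uj_u!$. We show that for any $\zeta$, at most $\prod_uh_u^{j_u}$ permutations $\sigma\in\mathfrak S$ make $\zeta\circ\sigma$ valid. Property (ii) is invariant under $\mathfrak S$, so we may assume that $\zeta$ has it.

Choose the values $\sigma(t)$ in decreasing order of $t\in J_-$. Suppose the values at later rounds are fixed. In every valid completion, the state just after round $t$ is the same. Indeed, $U_v$ consists of the fixed points in rounds $J_+\cap[t]$. The multiset $L_v$ consists of the fixed points stored in rounds $(H_v\cap[t])\setminus(J_+\cup J_-)$, together with the entries of $\zeta$ not assigned to later rounds.

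Fix a maximizer $\mu$ for this state. Round $t$ is rejected, so $\zeta_{\sigma(t)}$ is $\mu$-heavy by Lemma 3(d). By (ii), there are at most $h_{u(t)}$ choices for $\sigma(t)$. This proves the bound on permutations.

The weight $P(\zeta)=\prod_{t\in J_-}P_{u(t)}(\zeta_t)$ is invariant under $\mathfrak S$ and dominates $\Pr[z_{J_-}=\zeta]$. Therefore

$$
\Pr[z_{J_-}\text{ valid}]\le\frac1{|\mathfrak S|}\sum_\zeta P(\zeta)\,|\{\sigma:\zeta\circ\sigma\text{ valid}\}|\le\prod_u\frac{(h_u\gamma_{u,v})^{j_u}}{j_u!}.
$$

If $v$ is regular, accepts exactly $J_+$, and covers and rejects exactly $J_-$, then $z_{J_-}$ is valid. Summing over $J_+$ and $J_-$ bounds the left side of (7) by

$$
\Big(1+\frac1T\Big)^{|H_v|}\prod_u\sum_{j\ge0}\binom{\tau_{u,v}}j\frac{(e\,h_u\gamma_{u,v})^j}{j!}.
$$

Now (7) follows from $\binom\tau j\le\tau^j/j!$ and $\sum_jy^j/(j!)^2\le e^{2\sqrt y}$.

*Step 4: summing over nodes.* The run and the regularity of $v$ depend only on $z_t$ for $t\in G_v\cup H_v$. Nodes of equal height are therefore independent. Multiply (7) over the nodes of one height, and apply Markov's inequality with failure probability $T^{-3}$. At each height, $\sum_va_v\le a$. Summing over heights and using Step 2, with probability $1-O(T^{-2})$,

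$$
\sum_vr_v\le a\,\ell\ln T+2\sum_{u,v}\sqrt{e\,h_u\gamma_{u,v}\tau_{u,v}}+O(\ell^2).
$$

By Cauchy–Schwarz and (5), the middle term is $O(\sum_{u\text{ long}}\sqrt{\ell^3h_uT_u})=O(\ell^{5/2})\Sigma(\beta)$. A covered round is either accepted by the sieve or counted in some $r_v$, so $g\le a+\sum_vr_v$. Since $1+\ell\ln T\le\ell^2$, substituting into (4) proves the lemma. ∎

**Proof of Theorem 1.** Let $n_k$ be the number of points stored in sieve $k$, and $a_k$ the number of those that it accepts.

*Item 1.* Condition on all colors and on the inputs of color less than $k$. These determine the states of sieves $1,\dots,k-1$ at all times. They therefore determine the set $\mathcal A_t$ of inputs that all those sieves would reject in round $t$.

Put $z_t=x_t$ if $c_t=k$ and $x_t\in\mathcal A_t$, and $z_t=\bot$ otherwise. These variables are conditionally independent and satisfy the hypothesis of Lemma 4. They are exactly what sieve $k$ stores. Hence, with probability $1-O(T^{-2})$,

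$$
n_k\le8\ell^2a_k+O(\ell^{5/2})\Sigma(\beta_k).
$$

The tier $k_t$ is determined before $c_t$ is drawn. Lemma 1 thus gives, with probability $1-O(T^{-2})$,

$$
N_k/K\le2n_k+O(\ell),\qquad a_k\le2(N_k-N_{k+1})/K+O(\ell).
$$

Combine these bounds and take a union bound over $k$. For some $\Lambda\ge1$ with $\Lambda=O(K\ell^3)$,

$$
N_k\le A(N_k-N_{k+1})+\Lambda\Sigma(\beta_k)\qquad\text{for all }k\in[K]. \tag{8}
$$

We prove $N_k\le2\Lambda\Sigma(\beta_k)$ by induction. Since $\beta_1\le1/T$, we have $N_1=T=\Sigma(\beta_1)$. If the bound holds for $k<K$, then (8) gives

$$
N_{k+1}\le\Big(1-\frac1{2A}\Big)2\Lambda\Sigma(\beta_k)\le2\Lambda e^{-1/(2A)}\Sigma(\beta_k)\le2\Lambda\Sigma(\beta_{k+1}).
$$

*Item 2.* Each round lies in at most $\ell$ intervals $G_v$. Sum Lemma 3(a) and use $n_k\le N_k$.

*Item 3.* Condition on all inputs and fix $f$. Let $M$ be the count in item 3. Whether round $t$ is counted is determined before $c_t$ is drawn. If it is counted and $c_t=k$, then $x_t$ enters $U_{v_t}$ in sieve $k$. By Lemma 3(c), this happens in at most $\ell\beta_kn_k$ rounds. Lemma 1 gives, with probability $1-\delta$,

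$$
M\le2K\big(\ell\beta_kN_k+\ln(1/\delta)\big).
$$

The count depends on $f$ only through its pattern on the inputs. By (1), there are at most $\exp(\sum_u\kappa_u)$ patterns. Take $\delta=T^{-2}\exp(-\sum_u\kappa_u)$ and a union bound.

The total failure probability is $O(KT^{-2})\le1/T$. ∎

### A.2 Proof of Theorem 2

**Lemma 5.** *Run Prod with $\eta\le1/8$ on $n$ given rounds, with a finite expert set $\mathcal E$.*

- *(a) If $p=2$, $\eta=1/8$ and all labels are queried, the regret to an expert of prior weight $w_0$ is at most $8\ln(1/w_0)$.*
- *(b) Suppose the prior is uniform and each label is queried with probability $\rho$ by a fresh coin. If $p=2$ and $\eta=1/8$, the expected regret to the best expert in hindsight is at most $16\ln|\mathcal E|/\rho$. If $p=1$, it is at most $2\ln|\mathcal E|/(\rho\eta)+2\eta n$.*

*Proof.* Let $q_t$ indicate a query, and put $r_t(e)=g_t(\hat y_t-e_t)$, so $|r_t(e)|\le p$. The learner's loss minus that of $e$ is at most $r_t(e)$. For $p=2$ it equals $r_t(e)-(\hat y_t-e_t)^2$, which is at most $r_t(e)-r_t(e)^2/4$.

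The update preserves total weight. Hence $\prod_t(1+\eta q_tr_t(e))\le1/w_0$, where $w_0$ is the prior weight of $e$. Part (a) follows from $\ln(1+z)\ge z-z^2$ for $|z|\le1/4$.

For (b), put $z_t=\eta r_t(e)$, which is fixed before $q_t$ is drawn. Then

$$
\mathbb E_{q_t}(1+q_tz_t)^{-1}=1-\frac{\rho z_t}{1+z_t}\le e^{-\rho(z_t-2z_t^2)}.
$$

So $\exp(\rho\sum_t(z_t-2z_t^2))/\prod_t(1+q_tz_t)$ has expectation at most one, and its denominator is at most $|\mathcal E|$. Summing over experts and applying Jensen's inequality gives

$$
\mathbb E\max_e\sum_t\big(r_t(e)-2\eta\,r_t(e)^2\big)\le\frac{2\ln|\mathcal E|}{\rho\eta}.
$$

Both bounds follow. ∎

The next lemma is a version, with domain-dependent dimensions, of the sequential cover of Wu, Grama and Szpankowski (2023).

**Lemma 6.** *With probability at least $1-2T^{-2}$, every $f\in\bar{\mathcal F}$ agrees in all rounds with a correction expert of prior weight $\exp(-O(\bar d\ell^3))$.*

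*Proof.* Let $M_f$ count the rounds in which $\Phi((x_s,f(x_s))_{s<t})(x_t)\ne f(x_t)$. The expert that corrects exactly these rounds reproduces $f$. Its weight is at least $(1-1/T)^T(T(T+1))^{-M_f}$. It suffices to show $\max_fM_f=O(\bar d\ell^2)$.

Generate the inputs of domain $u$ by sampling without replacement from a pool of $2T_u$ independent draws from $P_u$. Condition on the pools. Call $u$ *resolved* after $i\ge1$ draws if any two patterns that agree on those draws differ on at most $6\kappa_uT_u/i$ pool points.

A pair that differs on more points agrees on $i$ draws with probability at most $e^{-3\kappa_u}$. There are at most $e^{2\kappa_u}$ pairs, and $e^{-\kappa_u}\le T^{-3}$. So all domains are resolved after every draw, except with probability $T^{-2}$.

Fix a pattern $f$ on the union of the pools. If $u$ is resolved after $i$ draws, its next draw causes a mistake with conditional probability at most $6\kappa_u/i$, because at least $T_u$ pool points remain. Count the mistakes on such draws and on first draws. Their conditional means sum to at most $\sum_u(1+6\kappa_u(1+\ln T))=O(\bar d\ell^2)$. Apply Lemma 1 with $\delta=T^{-2}\exp(-\sum_u\kappa_u)$, and take a union bound over patterns. ∎

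**Proof of Theorem 2.** Item 1 holds by construction. If $b=0$, then $B=\tilde O(1)$, and $R\le T\le BV_p(B)$. So assume $b\ge1$, in which case $B=\tilde O(b)$.

Condition on inputs and colors for which the conclusions of Theorem 1 and Lemma 6 hold. The excluded event contributes $O(1)$ to $\mathbb E[R]$. All tiers, phases and experts are now fixed.

Without the cap on queries, their expected number is at most $(K+1)b(1+\ell/2)\le B/2$. Since $B\ge K\ge6\ln T$, Chernoff's bound shows that the cap is reached with probability at most $e^{-B/6}\le1/T$. We may therefore ignore the cap, at a cost of $O(1)$.

*Regret of one tier.* By Lemmas 5(a) and 6, the shared copy has regret $\tilde O(\bar d)$ on its rounds against every $f\in\bar{\mathcal F}$. Let $R_k$ be the expected regret on the other rounds of tier $k$, against the best $f\in\bar{\mathcal F}$ for those rounds. The total expected regret is at most $\tilde O(\bar d)+\sum_kR_k$, and trivially $R_k\le N_k$.

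For $k\le K$, compare the copy $(k,v,j)$ with the expert $\pi_{k,v}f$. By Theorem 1(3), replacing $f$ by these experts costs $\tilde O(\beta_kN_k+\bar d)$. Every phase $j\ge1$ that occurs has $2^j\le2N_k/b$.

For $p=2$, we have $R_k=0$ unless $N_k>b$. In that case, Lemma 5(b) and Theorem 1(2) give

$$
R_k=\tilde O\big(\beta_kN_k^2/B+\bar d\big). \tag{9}
$$

For $p=1$, the copies of phase $j$ have total expected regret $O(\ell N_k\sqrt{2^j\beta_k})$. This follows from the same two results if $\sqrt{2^j\beta_k}\le1/8$, and from the trivial bound otherwise. Hence

$$
R_k=\tilde O\Big(\sqrt{\beta_k}\,N_k+\sqrt{\beta_kN_k^3/B}+\bar d\Big). \tag{10}
$$

Set $\beta_{K+1}=1$. Then (9) and (10) also hold for $k=K+1$ by the trivial bound, and $N_{K+1}\le N_K\le2\Lambda\Sigma(1)$.

*Comparison with the oracle.* Let $(b_u)$ attain $V=V_p(B)$, and let $\mathcal M=\{u:b_u>d_u\}$. Then

$$
V=n_0+\sum_{u\in\mathcal M}T_u(d_u/b_u)^{p/2},\qquad n_0=\sum_{u\notin\mathcal M}T_u.
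$$

In particular, $\bar d\le V$. Let $\Sigma_{\mathcal M}$ be the sum $\Sigma$ restricted to $\mathcal M$, so that $N_k\le2\Lambda(n_0+\Sigma_{\mathcal M}(\beta_k))$. If $N_k\le4\Lambda n_0$, then $R_k\le N_k=\tilde O(V)$. Otherwise, $N_k\le4\Lambda\Sigma_{\mathcal M}(\beta_k)$.

For $p=2$, Cauchy–Schwarz gives

$$
\beta\,\Sigma_{\mathcal M}(\beta)^2\le\Big(\sum_{u\in\mathcal M}\sqrt{d_uT_u}\Big)^2\le BV.
$$

For $p=1$, the constraint $b_u\le T_u$ gives $\sqrt\beta\,\Sigma_{\mathcal M}(\beta)\le\sum_{u\in\mathcal M}\sqrt{d_uT_u}\le V$. Moreover, $\min\{x,y\}\le x^{1/3}y^{2/3}$ and Hölder's inequality give

$$
\beta\,\Sigma_{\mathcal M}(\beta)^3\le\Big(\sum_{u\in\mathcal M}d_u^{1/3}T_u^{2/3}\Big)^3=\Big(\sum_{u\in\mathcal M}b_u^{1/3}\big(T_u\sqrt{d_u/b_u}\big)^{2/3}\Big)^3\le BV^2.
$$

Substituting into (9) and (10) yields $R_k=\tilde O(V)$ in every case. There are $K+1=O(\ell^3)$ tiers, so the theorem follows. ∎

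## B Proofs for lower bounds

**Proof of Theorem 3.** We use Assouad's method. Put $\phi_u(b)=T_u(d_u/b)^{p/2}$. For $\theta>0$, let $b_u$ be the solution of $\phi_u(b)=\theta b$, clipped to $[d_u,T_u]$. The sum $W=\sum_u\phi_u(b_u)$ is continuous in $\theta$ and lies in $[\bar d,T]$. We can therefore choose $\theta$ with $W=\theta B$.

If $b_u>d_u$, then $\theta b_u\le\phi_u(b_u)$. Giving $b_u$ labels to these domains and none to the others is thus feasible in (2), with value $W$. Hence $W\ge V_p(B)$. Similarly, if $b_u<T_u$, then $\phi_u(b_u)\le\theta b_u$.

Draw independent uniform signs $s_x$, and put $\Delta_u=\frac18\sqrt{d_u/b_u}$. Labels at $x\in\mathcal X_u$ are independent Bernoulli variables with mean $\frac12+s_x\Delta_u$. Compare the learner with this mean if $p=2$, and with $(1+s_x)/2$ if $p=1$. The conditional expected excess loss of a prediction $\hat y$ is nonnegative, and is at least $\Delta_u^p$ when $s_x(\hat y-\frac12)\le0$.

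Let $Q_x$ be the expected number of queries at $x$, averaged over the signs. Let $\hat y_t(x)$ be the prediction the learner would make if $x_t=x$; it is independent of $x_t$. Each query at $x$ contributes at most $16\Delta_u^2$ to the KL divergence between the transcripts for two sign vectors differing only at $x$. By the chain rule, Pinsker's inequality and Jensen's inequality,

$$
\Pr\big[s_x(\hat y_t(x)-\tfrac12)\le0\big]\ge\tfrac12\Big(1-\sqrt{8\Delta_u^2Q_x}\Big).
$$

Give $x\in\mathcal X_u$ the weight $\phi_u(b_u)/d_u$, so the total weight is $W$. If $Q_x\le2b_u/d_u$, the probability above is at least $1/4$. Such a point contributes expected regret at least $T_u\Delta_u^p/(4d_u)$, which is at least $1/256$ of its weight.

If $Q_x>2b_u/d_u$, then $b_u<T_u$, because $Q_x\le T_u/d_u$. The weight of $x$ is then at most $\theta b_u/d_u\le\theta Q_x/2$. These points have total weight at most $\theta B/2=W/2$.

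The regret averaged over the signs is therefore at least $W/512$, and some fixed sign vector attains this bound. ∎

## C Online to batch conversion

**Proof of Theorem 4.** Run Algorithm 3. Let $\hat f_t(x)$ be the prediction it would make on input $x$ in round $t$, and output $\frac1T\sum_t\hat f_t$. Each $\hat f_t$ is independent of $(x_t,y_t)$. By convexity, the expected excess risk is at most $\mathbb E[R]/T$.

Condition on the mixture component of every round. Theorem 2 and (3) then apply, with random durations satisfying $\mathbb ET_u=\lambda_uT$. Minkowski's inequality gives

$$
\mathbb E\Big(\sum_u\sqrt{d_uT_u}\Big)^2\le T\Big(\sum_u\sqrt{\lambda_ud_u}\Big)^2,\qquad
\mathbb E\Big(\sum_ud_u^{1/3}T_u^{2/3}\Big)^{3/2}\le T\Big(\sum_u\lambda_u^{2/3}d_u^{1/3}\Big)^{3/2}.
$$

Also $\mathbb E\sqrt{d_uT_u}\le\sqrt{\lambda_ud_uT}$. Dividing by $T$ proves both bounds. ∎
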